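\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{condition}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\uxi}{\underline{\xi}}

\begin{document}

\title{\bf A Short Proof of the Bias Bound for Synthetic Controls with Multiple Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the result of Tian, Lee and Panchenko that, under perfect pre-treatment fit, the bias of the synthetic control (SC) estimator is $O(1/\sqrt{KT_0})$ when the weights match $K$ outcomes over $T_0$ periods, and $O(1/\sqrt{T_0})$ when they match one outcome. Earlier proofs solve the matching equations for the imbalance in the unobserved predictors and then bound the solution. We take expectations first. Nothing then has to be solved, and both rates follow from one chain of second-moment inequalities.
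\end{abstract}

\noindent{\it Keywords:} Synthetic control; Bias bound; Bessel's inequality

\noindent{\it JEL codes:} C21, C23

\section{Introduction}

The Synthetic Control (SC) method \citep{ag2003,adh2010} predicts what would have happened to a treated unit by a weighted average of control units, with weights chosen to reproduce the treated unit's past. Because the past contains noise, the weights depend on that noise, and the prediction can be biased even when the fit is perfect. \citet[Proposition~1]{tlp2023} show that, in a factor model, this bias is $O(1/\sqrt{KT_0})$ when $K$ related outcomes are matched over $T_0$ periods, compared with $O(1/\sqrt{T_0})$ for a single outcome.

Our contribution is a simpler proof of their proposition. The bias depends on the imbalance in the unobserved predictors only through its mean, which is a nonrandom vector. In expectation, the matching equations say that the effects of this vector on the pre-treatment outcomes are the inner products of the weight vector with the shocks. The weight vector has length at most one and the shocks are orthogonal, so these inner products must be small on average. The argument fits in one display, \eqref{eq:chain} below, and covers both estimators at once.

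The existing proofs that we know of follow \citet[Appendix~B]{adh2010}. They invert the second-moment matrix of the factors, write the estimation error as a linear combination of shocks, bound the coefficients of that combination, and apply a moment or tail inequality. \citet{adh2010} and \citet{tlp2023} use the inequalities of H\"older and Rosenthal. \citet{bfr2021} and \citet{sbf2023} obtain high-probability bounds that allow imperfect fit, but assume sub-Gaussian shocks. Our proof dispenses with the inverse matrix, the representation of the error and the bound on its coefficients, and it needs only two moments.

Recently, \citet[Proposition~1]{spruk2026} has isolated the step that bounds the post-treatment bias by the systematic part of the pre-treatment misfit, a device he traces to \citet{bfr2021}. We use a crude form of this step. His proposition does not bound the misfit itself, which is where the rate comes from. For that we adapt a textbook proof of Bessel's inequality, and we finish, as is usual in the analysis of least squares, by comparing a quadratic lower bound with a linear upper bound. The rates and the constant are due to \citet{adh2010} and \citet{tlp2023}; what we add is the route to them.

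Section~\ref{sec:theory} sets out the model and the results. Section~\ref{sec:examples} examines the rate and the conditions through examples, and Section~\ref{sec:con} concludes. Appendix~\ref{sec:proofs} compares the arguments and gives the proofs, which use no result from the SC literature.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Multiple outcomes framework}

We work in the model of \citet{tlp2023}. There are $K$ outcomes and $J+1$ units. Unit 1 is treated after period $T_0$, and the control units $j=2,\dots,J+1$ are never treated. We call a pair $c=(t,k)$ of a period and an outcome a \emph{cell}, and write $Y_{ic}$ for $Y_{it,k}$, and likewise for other variables. The untreated potential outcomes are
\begin{equation}\label{eq:model}
Y^0_{ic}=\delta_c+\bZ_i'\boldsymbol{\theta}_c+\bmu_i'\blam_c+\varepsilon_{ic},
\end{equation}
where $\bZ_i$ contains observed predictors, $\bmu_i\in\mathbb{R}^f$ contains unobserved predictors, the coefficients are nonrandom, and $\varepsilon_{ic}$ is a transitory shock. We observe $Y_{ic}=Y^0_{ic}$, except that $Y_{1c}=Y^0_{1c}+\tau_{1c}$ in post-treatment cells. The treatment effect $\tau_{1c}$ is regarded as fixed. Sums over $j$ run over the control units, and $|\cdot|$ is the Euclidean norm.

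The SC is fitted on a set $S$ of $N$ pre-treatment cells. The technical conditions refer to this set.

\begin{condition}\label{c:shocks}
The shocks $\varepsilon_{ic}$ are independent with mean zero, and $\frac1N\sum_{c\in S}\E\varepsilon_{jc}^2\le\bar m$ for every control unit $j$.
\end{condition}

\begin{condition}\label{c:rank}
The entries of every $\blam_c$ are at most $\bar\lambda$ in absolute value, and all eigenvalues of $\frac1N\sum_{c\in S}\blam_c\blam_c'$ are at least $\uxi>0$.
\end{condition}

\begin{condition}\label{c:fit}
The random weights $\bw=(w_2,\dots,w_{J+1})'$ are independent of the post-treatment shocks. With probability one, they are nonnegative, sum to one, and satisfy
\[
\sum_j w_j\bZ_j=\bZ_1,\qquad \sum_j w_jY_{jc}=Y_{1c}\quad\text{for all } c\in S.
\]
\end{condition}

The weights may depend on the pre-treatment shocks in any way. For a post-treatment cell $c$, the SC estimator is
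\[
\tau^S_{1c}=Y_{1c}-\sum_j w_jY_{jc}.
\]
The multiple-outcome estimator $\widehat\tau_{1t,k}$ takes $S$ to be all $KT_0$ pre-treatment cells. The single-outcome estimator $\widetilde\tau_{1t,k}$ takes $S$ to be the $T_0$ pre-treatment cells of outcome $k$.

These conditions ask for nothing beyond what \citet{tlp2023} use, although some of their requirements appear only inside their proof. That is where they introduce $\bar\lambda$ and invoke the independence of the weights from later shocks. Their final bound gives the stated rate only if the average variance, which they denote by $\bar m_2$, stays bounded. For the single-outcome rate they appeal to \citet{adh2010}, whose bound requires the eigenvalue and variance bounds for outcome $k$ by itself. Section~\ref{sec:examples} shows that the result fails without the variance bound or the outcome-specific eigenvalue bound.

\begin{prop}[\citealp{tlp2023}]\label{p:main}
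Under Conditions~\ref{c:shocks}--\ref{c:fit}, for every $t>T_0$ and every outcome $k$,
\begin{equation}\label{eq:bound}
\left|\E(\tau^S_{1t,k})-\tau_{1t,k}\right|\le\frac{\bar\lambda^2f}{\uxi}\sqrt{\frac{J\bar m}{N}}.
\end{equation}
In particular, if $T_0$ and $K$ increase while $J$, $f$, $\bar m$, $\bar\lambda$ and $\uxi$ are fixed, and each estimator satisfies the conditions on its own set $S$, then
\[
\left|\E(\widetilde\tau_{1t,k})-\tau_{1t,k}\right|=O\left(\frac1{\sqrt{T_0}}\right),
\qquad
\left|\E(\widehat\tau_{1t,k})-\tau_{1t,k}\right|=O\left(\frac1{\sqrt{KT_0}}\right).
\]
\end{prop}

\citet{tlp2023} assume moments of some even order $p\ge2$. The right-hand side of \eqref{eq:bound} is exactly their finite-sample bound in the least restrictive case, $p=2$.\footnote{An intermediate inequality in their proof bounds the mean absolute value of one error term, and for $p>2$ has $J^{1/p}$ in place of $\sqrt J$. Neither refinement is part of their proposition, in which $J$ is fixed, and we do not pursue them.}

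\subsection{Adjusting for differences in levels}

The same argument applies when each series is measured relative to its pre-treatment mean. Let a dot denote this operation, so that $\dot Y_{it,k}=Y_{it,k}-\frac1{T_0}\sum_{s\le T_0}Y_{is,k}$, and let $\widehat\tau^{\mathrm{DM}}_{1c}=\dot Y_{1c}-\sum_jw_j\dot Y_{jc}$.

\begin{coro}\label{cor:dm}
Let $S$ consist of all $KT_0$ pre-treatment cells. Suppose that Condition~\ref{c:shocks} holds, and that Conditions~\ref{c:rank} and~\ref{c:fit} hold with $\dot\blam_c$ and $\dot Y_{ic}$ in place of $\blam_c$ and $Y_{ic}$. Then, for every $t>T_0$,
\[
\frac1K\sum_{k=1}^K\left|\E(\widehat\tau^{\mathrm{DM}}_{1t,k})-\tau_{1t,k}\right|
\le\left(1+\frac{\bar\lambda^2f}{\uxi}\right)\sqrt{\frac{J\bar m}{KT_0}}.
\]
\end{coro}

Corollary~1 of \citet{tlp2023} states this rate for each outcome separately. However, demeaning carries the pre-treatment shocks of outcome $k$ into its post-treatment error, and these shocks can be correlated with the weights. The last example below shows that, under the stated conditions, the average over $k$ cannot be removed. This issue does not affect Proposition~\ref{p:main}.\footnote{\citet{sbf2023} also point out that demeaning adds bias when $T_0$ is finite.}

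\section{Illustrative Examples}\label{sec:examples}

The examples share one design and are not used in the proofs. Let $J=2$ and $f=1$, with no trends, observed predictors or treatment effects. Units 1 and 2 have $\mu_1=\mu_2=0$ and no shocks, so their outcomes vanish. Unit 3 has no shocks outside $S$. Let $A$ be the event that unit 3 matches unit 1 on $S$. The SC puts all its weight on unit 3 if $A$ occurs, and on unit 2 otherwise. The fit is always perfect, and without demeaning the absolute bias is $|\mu_3\lambda_{t,k}|\Pr(A)$.

First, the rate in \eqref{eq:bound} is attained. Let $\lambda_c=1$ in every cell. For $c\in S$, let $\varepsilon_{3c}=\mu_3(B_c/p_c-1)$, where the $B_c$ are independent Bernoulli variables with means $p_c$, so that $\Pr(A)=\prod_{c\in S}(1-p_c)$. With $N\ge2$, $p_c=1/N$ and $\mu_3=1/\sqrt N$, the conditions hold with $\bar m=\bar\lambda=\uxi=1$, and the absolute bias is at least $1/(4\sqrt N)$.

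Second, finite moments without a bound on the average variance are not enough. In the same construction, take $\mu_3=1$ and let $p_c=(n+1)^{-2}$ for the $n$th cell of $S$. Every shock has moments of all orders, yet the absolute bias is at least $\prod_{n\ge1}\left(1-(n+1)^{-2}\right)=1/2$.

Third, the single-outcome rate needs its own eigenvalue bound. Remove all shocks, and let $\mu_3=1$, $\lambda_{s,1}=0$ for $s\le T_0$, and $\lambda_c=1$ elsewhere. For $K\ge2$, Condition~\ref{c:rank} holds on the pooled cells with $\uxi=1/2$. The SC fitted to outcome 1 alone selects unit 3 and has absolute bias 1.

Finally, consider matching on all the demeaned outcomes. Let $T_0$ be even, $\lambda_{s,k}=(-1)^s$ and $\mu_3=0$. Let the only shocks be $\varepsilon_{3s,1}$ for $s\le T_0$, equal to $1$ with probability $2/3$ and to $-2$ otherwise. Now $A$ is the event that these shocks are all equal, and the estimation error for outcome 1 is their common value on $A$ and zero otherwise. The bias is $(2^{T_0}-2)/3^{T_0}$ for every $K$, which is not $O(1/\sqrt{KT_0})$ along $K=9^{T_0}$.

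\section{Conclusion}\label{sec:con}

This paper derives the single-outcome and multiple-outcome bias rates from one fact: a random vector of length at most one cannot be strongly correlated with many orthogonal shocks. Periods and outcomes play the same role because each matched cell supplies one more orthogonal direction. The proof also shows what an additional outcome must offer for the bound to improve. It should load on the same unobserved predictors, and its shocks should be uncorrelated with those already matched.

\appendix
\section{Technical Derivations and Proofs}\label{sec:proofs}
\setcounter{equation}{0}
\renewcommand\theequation{\thesection.\arabic{equation}}

\subsection*{Comparison with the earlier argument}

Both arguments start from the imbalance $\bd=\bmu_1-\sum_jw_j\bmu_j$. The earlier one solves the matching equations for $\bd$ in every sample and substitutes the solution into the estimation error. It then separates the terms with mean zero, bounds the coefficients $\blam_{t,k}'\left(\sum_{a\in S}\blam_a\blam_a'\right)^{-1}\blam_c$ of the remaining term, and estimates a moment of that term. Setting $p=2$ shortens the last of these steps to a variance calculation but leaves the others in place. In the proof below, the variance calculation is applied directly to the expected matching equations, and the other steps disappear.

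\subsection*{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Let $\bd=\bmu_1-\sum_jw_j\bmu_j$ and $\beps_c=(\varepsilon_{2c},\dots,\varepsilon_{J+1,c})'$. The weights sum to one and match $\bZ_1$, so \eqref{eq:model} gives, in every cell,
\begin{equation}\label{eq:gap}
Y^0_{1c}-\sum_jw_jY^0_{jc}=\blam_c'\bd+\varepsilon_{1c}-\bw'\beps_c.
\end{equation}
Put $\bb=\E\bd$ and $g_c=\blam_c'\bb$.\footnote{The mean exists even if the predictors are random. For $c\in S$ the left-hand side of \eqref{eq:gap} is zero, so $\blam_c'\bd$ is integrable, and these $\blam_c$ span $\mathbb{R}^f$.} The numbers $g_c$ are nonrandom, and $|g_c|\le L|\bb|$ with $L=\bar\lambda\sqrt f$.

Take expectations in \eqref{eq:gap}. In a post-treatment cell, $\bw$ is independent of $\beps_c$, so the bias equals $g_c$. In a cell of $S$, the left-hand side is zero, so $g_c=\E(\bw'\beps_c)$. Therefore
\begin{equation}\label{eq:chain}
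N\uxi|\bb|^2\le\sum_{c\in S}g_c^2
=\E\Big(\bw'\sum_{c\in S}g_c\beps_c\Big)
\le\Big(\sum_{c\in S}g_c^2\,\E|\beps_c|^2\Big)^{1/2}
\le L|\bb|\sqrt{NJ\bar m}.
\end{equation}
The first inequality is Condition~\ref{c:rank}. The second is the Cauchy--Schwarz inequality, since $|\bw|\le1$ and $\E(\beps_a'\beps_c)=0$ for $a\ne c$. The third uses $|g_c|\le L|\bb|$ and Condition~\ref{c:shocks}.

Thus $|\bb|\le(L/\uxi)\sqrt{J\bar m/N}$. The absolute bias is at most $L|\bb|$, which proves \eqref{eq:bound}. The two rates are the cases $N=T_0$ and $N=KT_0$.
\end{proof}

Perfect fit with probability one is restrictive, but the proof uses the outcome equations only in expectation. If the residuals $Y_{1c}-\sum_jw_jY_{jc}$ on $S$ have means $r_c$, with the other requirements unchanged, then $g_c=\E(\bw'\beps_c)+r_c$. The right end of \eqref{eq:chain} gains $L|\bb|\sum_{c\in S}|r_c|$, and \eqref{eq:bound} holds with $\frac1N\sum_{c\in S}|r_c|$ added to the square root.

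\begin{proof}[Proof of Corollary~\ref{cor:dm}]
Equation \eqref{eq:gap} holds with dots on $Y^0$, $\blam$ and the shocks. Put $g_c=\dot\blam_c'\bb$, so that $g_c=\E(\bw'\dot\beps_c)$ for $c\in S$. For each outcome, the $g_c$ sum to zero over the pre-treatment periods, and hence $\sum_{c\in S}g_c\dot\beps_c=\sum_{c\in S}g_c\beps_c$. So \eqref{eq:chain} holds as written, and every $|g_c|$ is at most the right-hand side of \eqref{eq:bound}.

For $t>T_0$, the bias is now $g_{t,k}+h_k$, where $h_k=\frac1{T_0}\sum_{s\le T_0}\E(\bw'\beps_{s,k})$. The same Cauchy--Schwarz step, with $N=KT_0$, gives
\[
\frac1K\sum_{k=1}^K|h_k|
=\frac1N\,\E\Big(\bw'\sum_{(s,k)\in S}\operatorname{sign}(h_k)\,\beps_{s,k}\Big)
\le\frac1N\Big(\sum_{c\in S}\E|\beps_c|^2\Big)^{1/2}
\le\sqrt{\frac{J\bar m}{N}}.
\]
Adding the two bounds proves the claim.
\end{proof}

\end{document}
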